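# MINIMAX UNIFORM RATES FOR SEMIPARAMETRIC SPATIAL AUTOREGRESSION UNDER SLOW MIXING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how the strength of dependence limits uniform estimation of the nonparametric term in a semiparametric spatial autoregression. The field is stationary on $\mathbb Z^d$, and the term is a $\gamma$-Hölder function of $k$ neighbouring responses. The strong mixing coefficient between arbitrary sets at distance $u$ is at most $a(u)$, where $a\downarrow0$. Under standard density, moment and identifiability conditions, and a mild regularity condition on $a$, the minimax rate from a cube of $n^d$ sites is
$$\Big\{\frac{\log n}{n^d}\,\max\Big(1,\frac{\log n}{\log(1/a(n))}\Big)\Big\}^{\gamma/(2\gamma+k)}.$$
Even without the regularity condition, the rate for independent data is attainable if and only if $a(u)=O(u^{-b})$ for some $b>0$. The lower bound applies to all estimators and uses bounded fields with uniformly distributed neighbourhood vectors.

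## 1 Introduction

Asymptotic theory for spatial smoothers usually assumes enough mixing to recover the rates known for independent data. Optimality then follows from the lower bound of Stone (1982). This reasoning does not say how much mixing is needed, or what the best rate becomes when there is less.

García Arancibia, Llop and Lovatto (2026), henceforth GLL, model a response as a linear function of covariates plus an unknown Lipschitz function $r$ of its $k$ nearest neighbours. For $\hat n$ sites, their Theorem 2 bounds the uniform error by $O(h_2)+O\{(\log\hat n/(\hat nh_1^dh_2^k))^{1/2}\}$. With $h_2$ balanced and the geographical bandwidth $h_1$ decreasing slowly, this expression approaches Stone's rate $(\log \hat n/\hat n)^{1/(2+k)}$. They assume $\alpha(u)\le Cu^{-b}$ with $b>4.5d$, for a mixing coefficient that places no restriction on the sizes of the two sets of sites. We ask how far this rate and this assumption can be improved.

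Uniform rates of Stone's form were obtained for time series by Truong and Stone (1992) and Hansen (2008), and for lattices by Carbon, Tran and Wu (1997) and Dabo-Niang, Ternynck and Yao (2016). These works use less demanding coefficients, but require geometric decay or polynomial decay with a large exponent. For integrated losses, Krebs (2016) gives nearly optimal rates for spatial data, and Deb and Mukherjee (2024) show that the independent-data rates can survive slow mixing. For the unrestricted coefficient, the central limit theorem and Rosenthal's inequality need no decay rate at all (Bradley, 1992, 1993; Utev and Peligrad, 2003). One might therefore expect the same of Stone's uniform rate. We show that this is false. We know of no earlier minimax lower bound exceeding Stone's under this kind of mixing.

We obtain three results under the assumptions of Section 3.

1. A median of local polynomial fits attains Stone's rate for every $b>0$, and an explicit slower rate under slower mixing.
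2. A lower bound for all estimators matches this rate under a mild regularity condition on the decay. As mixing slows, the factor $\log n$ grows towards $\log^2n$.
3. Polynomial decay is necessary for Stone's rate, even if that rate is only required for each fixed field separately.

The upper bound combines the median-of-means principle (Nemirovsky and Yudin, 1983) with the random splitting device of Bradley (1992) and Bryc and Smoleński (1993). The lower bound constructs fields in which many false features of $r$ persist across the entire sample, although the mixing coefficient is small. We control that coefficient with a Poincaré inequality. Klartag and Ordentlich (2023) use a related link between Poincaré inequalities and maximal correlation for Gaussian noise.

Section 2 defines the model and the estimators, and Section 3 states the results. Section 4 constructs the fields used in the lower bound, and Section 5 concludes. Proofs are in the Appendix.

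## 2 Model and estimators

### 2.1 The autoregressive model

Distances in $\mathbb Z^d$ are measured in the maximum norm. Fix distinct nonzero $v_1,\dots,v_k\in\mathbb Z^d$, for instance the $k$ sites closest to the origin. Put $v_0=0$ and $w=\max_i|v_i|$. Site $s$ carries a response $Y_s\in\mathbb R$, covariates $X_s\in\mathbb R^p$, and the neighbourhood vector $T_s=(Y_{s+v_1},\dots,Y_{s+v_k})$. The model of GLL is
$$Y_s=X_s^T\beta+r(T_s)+\varepsilon_s,\qquad \mathbb E[\varepsilon_s\mid X_s,T_s]=0.\tag{2.1}$$
We observe $(Y_s,X_s,T_s)$ on $\mathcal D_n=\{1,\dots,n\}^d$ and write $\hat n=n^d$. The loss is the supremum norm $\|\cdot\|_\infty$ on $\mathcal C=[0,1]^k$. Taking $d=1$ and $v_i=-i$ gives the usual nonlinear time series autoregression.

As in Lemma 1 of GLL, let
$$\alpha(u)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|.$$
Here $E$ and $E'$ are determined by the triples $(Y_s,X_s,T_s)$ on any two finite sets at distance at least $u$.

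### 2.2 Notation and estimators

Let $a:[1,\infty)\to[0,1]$ be nonincreasing with limit $0$, and let $\gamma>0$. Define
$$\nu=\frac{\gamma}{2\gamma+k},\qquad \ell(u)=\min\Big\{\log u,\ \log\frac1{a(u)}\Big\},\qquad \psi_n(u)=\Big(\frac{\log^2n}{\hat n\,\ell(u)}\Big)^{\nu}.$$
The function $\ell$ is nondecreasing and tends to infinity. Put
$$m(t)=\mathbb E[Y_0\mid T_0=t],\qquad g(t)=\mathbb E[X_0\mid T_0=t],\qquad \eta_s=X_s-g(T_s),$$
so that $r=m-g^T\beta$.

For a sufficiently large constant $C_1=C_1(d)$, set
$$u_n=\frac{n}{\log^3n},\qquad K=\Big\lceil \frac{C_1\log^2n}{\ell(u_n)}\Big\rceil,\qquad \frac1h=\big\lceil(\hat n/K)^{1/(2\gamma+k)}\big\rceil .$$
Cut $2K$ consecutive slabs of width $\lfloor n/(2K)\rfloor$ from $\mathcal D_n$ along the first coordinate, and keep every second one. Partition $\mathcal C$ into cubes of side $h$.

For each cube $Q$, with lowest corner $t_Q$, and each retained slab, regress $Y_s$ on the monomials of degree less than $\gamma$ in $(T_s-t_Q)/h$. Use the sites of the slab with $T_s\in Q$. On $Q$, let $\hat m$ be the polynomial whose coefficients are the coordinatewise medians of the $K$ fits. Define each component of $\hat g$ in the same way.

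Following Robinson (1988), let $\hat\beta$ be the least squares coefficient of $Y_s-\hat m(T_s)$ on $X_s-\hat g(T_s)$, over the sites with $T_s\in\mathcal C$. Any singular least squares problem is assigned the solution zero. Finally,
$$\hat r_n=\hat m-\hat g^T\hat\beta.\tag{2.2}$$

## 3 Assumptions and main results

### 3.1 Technical assumptions

The $\gamma$-Hölder norm of a function is the largest of the supremum norms of its derivatives of order less than $\gamma$ and the Hölder constants, with exponent $\gamma+1-\lceil\gamma\rceil$, of the highest of these. The Lipschitz case is $\gamma=1$.

Fix $L\ge2$. Let $\mathcal P(a)$ be the class of laws satisfying (2.1) and the following conditions.

1. The field is strictly stationary, and $\alpha(u)\le a(u)$ for $u>4w$.
2. On $\mathcal C$, the law of $T_0$ has a density between $1/L$ and $L$.
3. We have $|\beta|\le L$, and $r$ and the components of $g$ have $\gamma$-Hölder norm at most $L$ on $\mathcal C$.
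4. Given $T_0=t\in\mathcal C$, the fourth moments of $Y_0$ and of the components of $X_0$ are at most $L$. The smallest eigenvalue of $\mathbb E[\eta_0\eta_0^T1\{T_0\in\mathcal C\}]$ is at least $1/L$.

**Remark 1.** We retain the model and the mixing coefficient of GLL, but three features of their theorem cannot be retained.

- Their bandwidth conditions are incompatible. If $\hat nh_2^4\to0$ and $h_1\to0$, then $h_1^dh_2^k\hat n^{1/4}\to0$, whereas their second condition forces this product to diverge.
- They assume a joint density for every pair $(T_s,T_{s'})$ with $s\ne s'$. No such density exists when the two neighbourhoods share a site.
- At a given site, their estimator depends on $t$ only through its median, so it cannot recover a general $r$.

Our comparison is therefore with the rate that they display.

### 3.2 Main results

We begin with the upper bound.

**Theorem 1.** *There is a constant $C$, depending only on the class $\mathcal P(a)$, such that the estimator (2.2) satisfies*
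$$\lim_{n_0\to\infty}\ \sup_{\mathbb P\in\mathcal P(a)}\mathbb P\big(\|\hat r_n-r\|_\infty>C\psi_n(u_n)\text{ for some }n\ge n_0\big)=0 .$$
*In particular, $\|\hat r_n-r\|_\infty=O(\psi_n(u_n))$ almost surely for every law in the class.*

The lower bound is our main result.

**Theorem 2.** *There is a constant $c>0$, depending only on $d$, $k$ and $\gamma$, with the following properties.*

*(a) With the infimum taken over all estimators,*
$$\lim_{n\to\infty}\ \inf_{\tilde r_n}\ \sup_{\mathbb P\in\mathcal P(a)}\mathbb P\big(\|\tilde r_n-r\|_\infty\ge c\,\psi_n(14n)\big)=1 .$$

*(b) Let $(\tilde r_n)$ be any sequence of estimators and $\mathbb S$ any infinite set of positive integers. There are a single law in $\mathcal P(a)$ and $n_1<n_2<\cdots$ in $\mathbb S$ such that, almost surely, $\|\tilde r_{n_i}-r\|_\infty\ge c\,\psi_{n_i}(14n_i)$ for all large $i$.*

*(c) Both statements remain true within the subclass where $Y_s\in[0,1]$, $T_0$ is uniform on $\mathcal C$, $\beta=0$, and the covariates are i.i.d. and independent of the responses. If $a\equiv0$, one may also require $\mathbb E[Y_0\mid Y_s,\ s\neq0]=r(T_0)$.*

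The two bounds have the same order under the regularity condition
$$\ell(14n)=O\big(\ell(n/\log^3n)\big).\tag{3.1}$$
The minimax rate is then $\psi_n(n)$, which is the expression in the abstract. Each of the following examples satisfies (3.1).

| Decay of $a(u)$ | Minimax uniform rate |
|---|---|
| $u^{-b}$ with $b>0$, or faster | $(\log n/\hat n)^\nu$ |
| $\exp\{-(\log u)^{b}\}$ with $0<b<1$ | $\{(\log n)^{2-b}/\hat n\}^\nu$ |
| $(\log u)^{-b}$ with $b>0$ | $\{\log^2n/(\hat n\log\log n)\}^\nu$ |

The next statement does not need (3.1).

**Corollary 1.** *There are estimators with $\|\tilde r_n-r\|_\infty=O\{(\log n/\hat n)^\nu\}$ almost surely for every law in $\mathcal P(a)$ if and only if $a(u)=O(u^{-b})$ for some $b>0$. The same equivalence holds with $O_{\mathbb P}$ in place of the almost sure bound.*

Thus the condition $b>4.5d$ can be weakened to $b>0$, and no estimator allows it to be weakened further.

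**Remark 2.** The loss does not come from inflated variances. Step 1 in the proof of Theorem 1, used with $K=1$, estimates $m(t)$ at a fixed point with error $O_{\mathbb P}(\hat n^{-\nu})$ however slowly $a$ decreases. Slow mixing makes the tails of the local errors heavier, and the supremum norm detects this.

**Remark 3.** For Markov random fields, factorization over cliques reduces the effective dimension of density estimation (Vandermeulen, Tai and Aragam, 2024). Part (c) shows that a Markov property for the conditional mean gives no such reduction for $r$. All $k$ dimensions count, even for finitely dependent fields in which $r(T_0)$ is the best predictor based on all other responses.

## 4 Construction of the unfavourable fields

Each response is also a regressor at other sites, so we cannot choose a design and then add noise to $r$. We first build fields with a prescribed autoregression, and then let that autoregression vary randomly in space.

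### 4.1 Fields with a prescribed autoregression

Let $J_i=(\frac{i}{k+1},\frac{i+1}{k+1})$ for $0\le i\le k$, and let $J=J_1\times\dots\times J_k$. Choose smooth functions $\varphi$ and $\chi$, compactly supported in $J_0$ and $(0,1)$ respectively, with
$$|\varphi|\le1,\quad \int\varphi=0,\quad c_\varphi:=\int y\varphi(y)\,dy>0,\qquad \max|\chi|=1,\quad \int\chi=\int x\chi(x)\,dx=0 .$$
Let $\mathcal Q$ be a countable family of disjoint cubes $Q=t_Q+h_Q(0,1)^k\subset J$. Given numbers $\theta_Q(s)\in[0,1/2]$, put
$$b_Q(t)=\prod_{i=1}^k\chi\Big(\frac{t_i-t_{Q,i}}{h_Q}\Big),\qquad \Phi_s(y,t)=\varphi(y)\sum_{Q\in\mathcal Q}\theta_Q(s)b_Q(t).$$

Start from i.i.d. variables $U_s$, uniform on $[0,1]$. Call $s$ a *$Q$-site* if $U_s\in J_0$ and $(U_{s+v_1},\dots,U_{s+v_k})\in Q$. If $s$ is not a $Q$-site for any $Q$, set $Y_s=U_s$. This rule covers all neighbours of a $Q$-site, since their values lie outside $J_0$. At the $Q$-sites, draw the $Y_s$ independently given $U$, with density
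$$(k+1)\{1+\Phi_s(y,T_s)\},\qquad y\in J_0 .$$
The covariates have independent symmetric $\pm1$ components and are independent of everything else.

### 4.2 Intermittent bumps

Put $A_Q=c_0h_Q^\gamma$, where $c_0=c_0(d,k,\gamma)\le1/2$ is small. Each cube has one of three types. It is *off* if $\theta_Q\equiv0$, and *on* if $\theta_Q\equiv A_Q$. An *intermittent* cube has an integer parameter $n_Q\ge w$ and a real parameter $R_Q\ge1$. Its function $\theta_Q$ is generated as follows, independently of $U$ and of the other cubes.

**Step 1.** Each $z\in\mathbb Z^d$ is independently a *seed* with probability $\omega_Q=\frac12(9n_Q)^{-d}$.

**Step 2.** A seed $z$ with no other seed within distance $4n_Q$ receives the *tile* $\{s:|s-z|\le2n_Q\}$. This is the hard-core rule of Matérn (1960). The tiles of $Q$ are disjoint, and each has at most $(5n_Q)^d$ sites.

**Step 3.** Each $z$ has an independent *level* $N_z\in\{0,1,\dots\}$, with $\mathbb P(N_z\ge j)=\tau_Q^{\,j}$ and $\tau_Q=e^{-3R_Q}$. On the tile centred at $z$, set
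$$\theta_Q(s)=\min(A_Q,\delta_QN_z),\qquad\text{where}\quad 2\delta_Q^2h_Q^k(5n_Q)^d=R_Q .\tag{4.1}$$
Outside the tiles, set $\theta_Q(s)=0$.

Given all the $\theta_Q$, generate the responses as in Section 4.1. The resulting field is strictly stationary.

On a tile of high level, an intermittent cube behaves exactly like a cube that is on. Nevertheless, each level is much rarer than the level below it, by more than the data can compensate for. This keeps the mixing coefficient small, as Lemma 4 shows.

## 5 Conclusion and Discussion

For the unrestricted mixing coefficient used by GLL, polynomial decay is exactly the condition under which the independent-data uniform rate is attainable. Under (3.1), Theorems 1 and 2 also give the cost of every slower decay.

The lower bound remains valid for coefficients that compare fewer pairs of sets, such as the past–future coefficient of a time series, because those coefficients are smaller. The upper bound uses interlaced sets of slabs, and we make no claim about it for other coefficients. We have not studied sharp constants, adaptation to $\gamma$ and $a$, or the limiting distribution of $\hat\beta$.

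## Appendix A Proofs of the main results

### A.1 Auxiliary results

Let $\rho(u)$ be the supremum of the absolute correlations between square-integrable functions of the triples on two finite sets at distance at least $u$. The first lemma collects known facts.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(i) $\rho(u)\le2\pi\alpha(u)$.*

*(ii) Let $Z_s$ be a fixed centred square-integrable function of $(Y_s,X_s,T_s)$. For distinct sites $s_1,\dots,s_N$,*
$$\mathbb E\max_{j\le N}\Big(\sum_{i\le j}Z_{s_i}\Big)^2\le CN\,\mathbb EZ_0^2,$$
*where $C$ depends only on $a$, $d$ and $w$.*

*Proof.* Part (i) is due to Bradley (1993), and we recall the argument. Take bounded standardized functions of the two sets, with correlation $\varrho\ge0$. Sum $j$ translates of this pair, spaced increasingly far apart as $j\to\infty$. Since $\alpha\to0$, the spacing can be chosen so that the normalized sums converge to a bivariate normal law with correlation $\varrho$. The two unions of translates remain at distance at least $u$. The events that the sums are positive then give $\alpha(u)\ge\arcsin(\varrho)/(2\pi)\ge\varrho/(2\pi)$.

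For (ii), we use the following case of Theorem 2.1 of Utev and Peligrad (2003). If the $\xi_i$ are centred and any two disjoint subfamilies have maximal correlation at most $1/2$, then $\mathbb E\max_j(\sum_{i\le j}\xi_i)^2\le C\sum_i\mathbb E\xi_i^2$, with $C$ absolute. Choose an integer $u>4w$ with $2\pi a(u)\le1/2$, and apply this to each of the $u^d$ residue classes modulo $u$. ∎

**Lemma 2.** *Let $W_1,\dots,W_K$ be centred, with $\sum_lW_l^2\le1$ almost surely. Suppose that complementary subfamilies have maximal correlation at most $\rho$. There is an absolute constant $C_0$ such that, if $\lambda\ge1$ and $\rho\le e^{-9\lambda^2}$, then*
$$\mathbb P\Big(\sum_lW_l>x\Big)\le\exp(C_0\lambda^2-\lambda x)\qquad\text{for all }x .$$

*Proof.* Write $W=\sum_lW_l$. Let $\zeta\ge0$ be independent of the $W_l$, with $\mathbb P(\zeta>y)=e^{-y^2/2}$ for $y\ge0$. Put $q(x)=\mathbb P(W>x)$ and $\tilde q(x)=\mathbb P(W+\zeta>x)$.

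*Step 1 (splitting).* Let $e=(e_l)$ be independent random signs, and let $V=\sum_le_lW_l$. For fixed $e$, the variables $W+V$ and $W-V$ depend on complementary subfamilies.

Conditionally on the $W_l$, Hoeffding's inequality shows that $\pm V$ is stochastically smaller than $\zeta$. Hence $\mathbb P(W\pm V>x)\le\tilde q(x)$. Conditional Chebyshev gives $\mathbb P(W>x+2,\ |V|>2)\le q(x+2)/4$. By Markov's inequality in $e$, the three bounds
$$\mathbb P(W\pm V>x\mid e)\le5\tilde q(x),\qquad \mathbb P(W>x+2,\ |V|\le2\mid e)\ge\tfrac12q(x+2)$$
fail with probabilities at most $1/5$, $1/5$ and $1/2$. Some $e$ therefore satisfies all three.

The last event implies both $W+V>x$ and $W-V>x$. The correlation bound now gives
$$q(x+2)\le50\,\tilde q(x)^2+10\rho\,\tilde q(x).\tag{A.1}$$
Applying the correlation bound to $W+V$ and $W-V$ themselves, and averaging over $e$, gives $\mathbb EW^2-\mathbb EV^2\le\rho(\mathbb EW^2+\mathbb EV^2)$. Since $\rho\le1/3$, it follows that $\mathbb EW^2\le2$.

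*Step 2 (an exponential tail).* Let $D(\lambda)=\sup_xe^{\lambda x}q(x)$, which is finite because $W$ is bounded. Since $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2}\mathbb Ee^{\zeta^2/4}=2e^{\lambda^2}$,
$$\tilde q(x)=\mathbb E\,q(x-\zeta)\le2D(\lambda)e^{\lambda^2-\lambda x}.\tag{A.2}$$
Suppose that $\tilde q(x_1)\le e^{-9\lambda^2}$. For $x\ge x_1$, (A.1) and (A.2) give
$$e^{\lambda(x+2)}q(x+2)\le120\,e^{2\lambda-8\lambda^2}D(\lambda)\le D(\lambda)/2 .$$
Consequently $D(\lambda)\le e^{\lambda(x_1+2)}$.

*Step 3 (doubling).* Put $C_0=2e^{18}+2$. We show that $D(\lambda)\le e^{C_0\lambda^2}$. For $\lambda\in[1,2]$, Step 2 applies with $x_1=2e^{18}$, because $\mathbb E(W+\zeta)^2\le4$.

Now let $\lambda>2$ and suppose that the bound holds for $\lambda/2$. Then (A.2) at $\lambda/2$ shows that Step 2 applies with $x_1=\{(C_0+1)/2+20\}\lambda$. Since $x_1+2\le C_0\lambda$, the bound holds for $\lambda$. ∎

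The next two lemmas concern the fields of Section 4.

**Lemma 3.** *Let the numbers $\theta_Q(s)$ be fixed.*

*(i) For finite $S$, the vector $(Y_s)_{s\in S}$ has density $\prod_s\{1+\Phi_s(y_s,t_s)\}$ on $[0,1]^S$. Here $t_s=(y_{s+v_i})_{i\ge1}$, and the product runs over those $s$ with $s+v_0,\dots,s+v_k\in S$.*

*(ii) Change $\theta_Q$, for one cube $Q$, by at most $\delta$ on a finite set $G$, keeping its values in $[0,1/2]$. The likelihood ratio $\Lambda$ of the new law of $(U,Y)$ to the old law depends only on $U$ and the responses at the $Q$-sites in $G$. Moreover,*
$$\mathbb E[\Lambda\mid U]=1,\qquad \mathbb E\Lambda^2\le\exp(2\delta^2h_Q^k|G|).$$

*Proof.* (i) Condition on which $U_s$ lie in $J_0$ and on the values of the others. This determines the $Q$-sites and their neighbourhood vectors. The remaining $U_s$ are independent and uniform on $J_0$, while the corresponding $Y_s$ are independent with density $1+\Phi_s$ relative to that law. Thus, for bounded $F$,
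$$\mathbb EF(Y_S)=\mathbb E\Big[F(U_S)\prod_{s\in S}\{1+\Phi_s(U_s,U_{s+v_1},\dots,U_{s+v_k})\}\Big].$$

Expand the product. If $s\ne s'$ and $s+v_i=s'+v_j$, then $i\ne j$, and $\Phi_s\Phi_{s'}=0$ because $J_i\cap J_j=\emptyset$. In each surviving term, the factors therefore use disjoint coordinates. A factor that uses a coordinate outside $S$ integrates to zero in that coordinate. The remaining terms form the stated product.

(ii) Given $U$, the ratio is a product of independent factors, one for each $Q$-site in $G$. Each factor has mean one and second moment at most $1+2\delta^2$, because $1+\Phi_s\ge1/2$. Hence
$$\mathbb E\Lambda^2\le\sum_{I\subset G}(2\delta^2)^{|I|}\,\mathbb P(\text{every }s\in I\text{ is a }Q\text{-site}).$$
This probability is zero unless the sets $\{s+v_0,\dots,s+v_k\}$, $s\in I$, are disjoint. In that case it is at most $h_Q^{k|I|}$. The sum is therefore at most $(1+2\delta^2h_Q^k)^{|G|}$. ∎

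**Lemma 4.** *There is $R_0=R_0(d)$ such that, if $R_Q\ge R_0$ for every intermittent cube, then for $u>4w$,*
$$\alpha(u)\le\sup\{e^{-R_Q}:\ Q\text{ intermittent},\ 14n_Q\ge u\},$$
*where the supremum of the empty set is zero.*

The essential point is that this bound does not depend on the number of cubes.

*Proof.* Let $\mathcal Q'$ be the family in the supremum, and let $\mathcal H$ be generated by its seeds and levels. Given $\mathcal H$, the triple at $s$ is a function of two groups of independent variables:

- the variables $U$, the covariates and the auxiliary randomness within distance $2w<u/2$ of $s$;
- the seeds and levels of each other intermittent cube $Q$ within distance $6n_Q+w\le7n_Q<u/2$ of $s$.

Events $E,E'$ on sets at distance at least $u$ are therefore conditionally independent, and
$$\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')=\operatorname{Cov}\{\mathbb P(E\mid\mathcal H),\mathbb P(E'\mid\mathcal H)\}.$$
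This settles the case of empty $\mathcal Q'$. Otherwise put $R=\inf_{Q\in\mathcal Q'}R_Q$. It suffices to prove
$$\operatorname{Var}\mathbb P(E\mid\mathcal H)\le C_de^{-2R}\tag{A.3}$$
for every event $E$ that depends on finitely many sites, and then to take $R_0=\max(1,\log C_d)$.

By martingale convergence, we may replace $\mathcal Q'$ by a finite subfamily. By independence and Jensen's inequality, we may also fix the covariates and the functions $\theta_Q$ of all other cubes. Then $F=\mathbb P(E\mid\mathcal H)$ is a function of finitely many independent seeds and levels. We use Bessel's inequality in the following form. If the $\Delta_i$ are orthogonal, $c_i\ge0$ and $c_i\mathbb E\Delta_i^2\le c$, then
$$\sum_ic_i\big(\mathbb E[1_E\Delta_i]\big)^2\le c.\tag{A.4}$$

*Step 1 (levels).* Suppose that $\mathbb P(N\ge j)=\tau^j$ with $\tau\le1/4$, and let $H$ be bounded. Cauchy–Schwarz gives
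$$\{H(N)-H(0)\}^2\le\sum_{i<N}2^{N-i}\{H(i+1)-H(i)\}^2 .$$
Taking expectations and using $\sum_{j\ge1}(2\tau)^j\le4\tau$ yields the Poincaré inequality
$$\operatorname{Var}H(N)\le4\tau\,\mathbb E\{H(N+1)-H(N)\}^2 .$$

Let $\mathcal G$ be the family of tiles, each labelled by its cube $Q(G)\in\mathcal Q'$. Let $\nabla_GF$ be the change in $F$ when the level of $G$ increases by one. The inequality of Efron and Stein (1981) gives
$$\mathbb E\operatorname{Var}(F\mid\text{seeds})\le4\,\mathbb E\sum_{G\in\mathcal G}\tau_{Q(G)}(\nabla_GF)^2 .$$

We have $\nabla_GF=\mathbb E[1_E(\Lambda_G-1)\mid\mathcal H]$, where $\Lambda_G$ is the likelihood ratio of Lemma 3(ii). By (4.1), $\mathbb E[\Lambda_G^2\mid\mathcal H]\le e^{R_{Q(G)}}$. Given $\mathcal H$ and $U$, the variables $\Lambda_G-1$ are centred and involve disjoint sets of independent responses. They are therefore orthogonal given $\mathcal H$. Since $\tau_Qe^{R_Q}\le e^{-2R}$, (A.4) gives
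$$\mathbb E\operatorname{Var}(F\mid\text{seeds})\le4e^{-2R}.\tag{A.5}$$

*Step 2 (deleting tiles).* Let $F_0(\mathcal G)$ be the probability of $E$ when the tiles are $\mathcal G$ and their levels are random. Thus $\mathbb E[F\mid\text{seeds}]=F_0(\mathcal G)$.

Given $\mathcal G$ and $U$, consider the vector of responses at the $Q(G)$-sites of a tile $G$. These vectors are independent of each other and of all remaining responses. The law of each is a mixture that gives weight $1-\tau_{Q(G)}$ to level zero. Let $\Gamma_G$ be the density of the level-zero law relative to this mixture. It has conditional mean one and satisfies $0\le\Gamma_G\le(1-\tau_{Q(G)})^{-1}$. Its conditional variance is therefore at most $2e^{-3R}<1$.

For finite nonempty $I\subset\mathcal G$, put
$$\Delta_I=\prod_{G\in I}(\Gamma_G-1),\qquad f_I=\mathbb E[1_E\Delta_I\mid\mathcal G].$$
Given $\mathcal G$, the $\Delta_I$ are orthogonal, with second moments at most $2e^{-3R}$. Deleting a tile has the same effect as setting its level to zero. Consequently
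$$F_0(\mathcal G\setminus I)-F_0(\mathcal G)=\sum_{\emptyset\ne I'\subset I}f_{I'},\qquad\sum_If_I^2\le2e^{-3R}.\tag{A.6}$$

*Step 3 (seeds).* Let $\mathcal G^+_{Q,z}$ and $\mathcal G^-_{Q,z}$ be the tile families when $z$ is forced to be, or not to be, a seed of $Q$. The Efron–Stein inequality gives
$$\operatorname{Var}F_0(\mathcal G)\le\sum_{Q,z}\omega_Q(1-\omega_Q)\,\mathbb E\{F_0(\mathcal G^+_{Q,z})-F_0(\mathcal G^-_{Q,z})\}^2 .$$
There are two cases, and which one occurs does not depend on the status of $z$.

If no other seed of $Q$ lies within distance $4n_Q$ of $z$, then $\mathcal G^-_{Q,z}$ is $\mathcal G^+_{Q,z}$ with the tile at $z$ deleted. We absorb the factor $\omega_Q$ as the probability that $z$ is a seed.

Otherwise, $\mathcal G^+_{Q,z}$ is obtained from $\mathcal G^-_{Q,z}$ by deleting the tiles of $Q$ centred within distance $4n_Q$ of $z$. We absorb the factor $1-\omega_Q$ as the probability that $z$ is not a seed.

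Let $I_{Q,z}\subset\mathcal G$ be the set of tiles of $Q$ centred within distance $4n_Q$ of $z$. The two cases and (A.6) give
$$\operatorname{Var}F_0(\mathcal G)\le\mathbb E\Big[\sum_{G\in\mathcal G}f_{\{G\}}^2+\sum_{Q,z}\omega_Q\Big(\sum_{\emptyset\ne I\subset I_{Q,z}}f_I\Big)^2\Big].$$
Centres of tiles of $Q$ are more than $4n_Q$ apart, so $|I_{Q,z}|\le2^d$. A given nonempty $I$ is contained in $I_{Q,z}$ for at most one $Q$ and at most $(9n_Q)^d$ sites $z$, whose total weight is at most $1/2$. Cauchy–Schwarz and (A.6) now give
$$\operatorname{Var}F_0(\mathcal G)\le2\big(1+2^{2^d}\big)e^{-3R}.$$
Adding (A.5) proves (A.3). ∎

### A.2 Proofs

*Proof of Theorem 1.* Constants are uniform over $\mathcal P(a)$, and $n$ is large. Write $\psi=\psi_n(u_n)$, so that $h^\gamma\asymp\psi\ge\hat n^{-\nu}$.

*Step 1 (one slab).* Fix a cube $Q$. Let $P(t)$ be its vector of monomials, multiplied by $1\{t\in Q\}$. Since $m=g^T\beta+r$ is $\gamma$-Hölder, some vector $\vartheta$ satisfies $|m-P^T\vartheta|\le Ch^\gamma$ on $Q$. For a slab with $N\asymp\hat n/K$ sites, put
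$$\hat B=\frac1{Nh^k}\sum_sP(T_s)P(T_s)^T,\qquad\hat e=\frac1{Nh^k}\sum_sP(T_s)\{Y_s-P(T_s)^T\vartheta\}.$$

By Assumption 2, the smallest eigenvalue of $\mathbb E\hat B$ is bounded away from zero, and $|\mathbb E\hat e|\le Ch^\gamma$. By Lemma 1(ii), every entry of $\hat B$ and $\hat e$ has variance at most $C/(Nh^k)\le C'h^{2\gamma}$. When $\hat B$ is invertible, the fitted vector is $\vartheta+\hat B^{-1}\hat e$. Chebyshev's inequality therefore gives a constant $C_2$ such that, with probability at least $3/4$, the fit is within $C_2h^\gamma$ of $\vartheta$.

*Step 2 (the median).* Let $E_l$ be the event that this fails in slab $l$. The retained slabs are at distance at least $u_n$ from each other. By Lemma 1(i), complementary subfamilies of the $E_l$ have maximal correlation at most $2\pi e^{-\ell(u_n)}$.

Apply Lemma 2 with $W_l=K^{-1/2}\{1_{E_l}-\mathbb P(E_l)\}$, $\lambda=\frac14\ell(u_n)^{1/2}$ and $x=\sqrt K/5$. Since $\ell(u_n)\le\log n$, for large $C_1$ we obtain
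$$\mathbb P\Big(\sum_l1_{E_l}\ge K/2\Big)\le\exp\Big\{\Big(\frac{C_0}{16}-\frac{\sqrt{C_1}}{20}\Big)\log n\Big\}\le n^{-d-2}.$$
Outside this event, each median coefficient has error at most $C_2h^\gamma$. There are at most $n^d$ cubes, and the same argument applies to the components of $g$. Hence, with probability at least $1-(p+1)n^{-2}$,
$$\|\hat m-m\|_\infty+\|\hat g-g\|_\infty\le C\psi.\tag{A.7}$$

*Step 3 (the linear part).* Write $\langle Z\rangle=\hat n^{-1}\sum_{s\in\mathcal D_n}Z_s1\{T_s\in\mathcal C\}$. Consider the event that $\langle\eta\eta^T\rangle$, $\langle\eta\varepsilon\rangle$ and $\langle|\eta|+|\varepsilon|\rangle$ are all within $\hat n^{-\nu}$ of their means. Their summands have bounded second moments. Enumerate the sites so that every $\mathcal D_n$ is an initial segment. By Lemma 1(ii), the probability that the event fails for some $n\in[2^i,2^{i+1})$ is at most $C2^{-id(1-2\nu)}$. This is summable because $\nu<1/2$.

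Put $\hat\eta_s=X_s-\hat g(T_s)$. Under (A.7), uniformly over the sites with $T_s\in\mathcal C$,
$$\hat\eta_s=\eta_s+O(\psi),\qquad Y_s-\hat m(T_s)-\hat\eta_s^T\beta=\varepsilon_s+O(\psi).$$
We have $\mathbb E\langle\eta\varepsilon\rangle=0$. On both events, Assumption 4 therefore gives
$$\hat\beta-\beta=\langle\hat\eta\hat\eta^T\rangle^{-1}\{\langle\eta\varepsilon\rangle+O(\psi)\}=O(\psi).$$
Thus $\|\hat r_n-r\|_\infty\le C\psi$. Summing the exceptional probabilities from $n_0$ onwards proves the theorem. ∎

*Proof of Theorem 2.*

*Step 1 (membership of the class).* Consider any field from Section 4.2. By Lemma 3(i), the pair $(Y_0,T_0)$ has density $1+\varphi(y)\sum_Q\mathbb E[\theta_Q(0)]b_Q(t)$. Hence $T_0$ is uniform, and (2.1) holds with $\beta=0$, $g=0$ and
$$r(t)=\tfrac12+c_\varphi\sum_Q\mathbb E[\theta_Q(0)]\,b_Q(t).\tag{A.8}$$
The bumps have disjoint supports and coefficients at most $c_0h_Q^\gamma$. For small $c_0$, the Hölder norm of $r$ is therefore at most $1$, and Assumptions 2–4 hold. By Lemma 4 and the monotonicity of $a$, Assumption 1 holds whenever every intermittent cube satisfies
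$$R_Q=\log\{1/a(14n_Q)\}\ge R_0.\tag{A.9}$$

*Step 2 (the alternatives).* For large $n$, put
$$\ell=\ell(14n),\quad h=\Big(\frac{\log^2n}{\hat n\ell}\Big)^{1/(2\gamma+k)},\quad A=c_0h^\gamma,\quad\kappa=\frac{k}{2(2\gamma+k)},\quad M=\lceil n^\kappa\rceil .$$
Then $A=c_0\psi_n(14n)$ and
$$\hat nh^kA^2=c_0^2\log^2n/\ell.\tag{A.10}$$
Since $Mh^k\to0$, any fixed open box in $J$ contains $M$ disjoint cubes of side $h$ for large $n$.

Define a reference law $\mathbb P_0$ from these cubes. If $\ell\le(\kappa/24)\log n$, make them all intermittent, with $n_Q=n$ and $R_Q=\ell$. In this case $\ell<\log(14n)$, so (A.9) holds. If $\ell>(\kappa/24)\log n$, make them all off. Let $\mathbb P_Q$ be the law obtained by switching the single cube $Q$ on, and let $r_Q$ be its autoregression.

We claim that every event $E$ determined by the sample satisfies
$$\mathbb P_Q(E)\le M^{1/4}\,\mathbb P_0(E)^{1/2}.\tag{A.11}$$
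The conditional law of the sample depends on $\theta$ only through its values on the set $\mathcal D_n^+$ of sites within distance $w$ of $\mathcal D_n$.

*Step 3 (slow mixing).* Suppose that the cubes are intermittent. The events that $z$ is the centre of a tile of $Q$, for $z\in\mathcal D_n$, are disjoint. Each has probability at least $\omega_Q/2$, and each such tile covers $\mathcal D_n^+$. Thus a covering tile exists with probability at least $9^{-d}/4$.

By (4.1) and (A.10), $A/\delta_Q=c_0(2\cdot5^d)^{1/2}\log n/\ell$. For small $c_0$, the level of the covering tile is at least $A/\delta_Q$ with conditional probability
$$e^{-3\ell\lceil A/\delta_Q\rceil}\ge\exp\{-3\ell-3c_0(2\cdot5^d)^{1/2}\log n\}\ge n^{-\kappa/4}.$$
For large $n$, it follows that $\theta_Q\equiv A$ on $\mathcal D_n^+$ with $\mathbb P_0$-probability at least $M^{-1/2}$. Given this event, the sample has exactly its law under $\mathbb P_Q$. Therefore
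$$\mathbb P_Q(E)^2\le\mathbb P_Q(E)\le M^{1/2}\mathbb P_0(E),$$
which is (A.11).

*Step 4 (fast mixing).* Suppose that the cubes are off. Apply Lemma 3(ii) with $\delta=A$ and $G=\mathcal D_n^+$, which has at most $3^d\hat n$ sites. By (A.10), for small $c_0$,
$$\mathbb E_0\Lambda^2\le\exp\{48\cdot3^dc_0^2\kappa^{-1}\log n\}\le M^{1/2}.$$
Cauchy–Schwarz gives (A.11).

*Step 5 (part (a)).* Under $\mathbb P_0$ we have $\mathbb E\theta_Q(0)\le A/2$, since a positive level has probability at most $1/2$. By (A.8), $\|r_Q-r_{Q'}\|_\infty\ge c_\varphi A/2$ for $Q\ne Q'$. For any estimator, the events $E_Q=\{\|\tilde r_n-r_Q\|_\infty<c_\varphi A/4\}$ are therefore disjoint. By (A.11) and Cauchy–Schwarz,
$$\frac1M\sum_Q\mathbb P_Q(E_Q)\le M^{-3/4}\sum_Q\mathbb P_0(E_Q)^{1/2}\le M^{-1/4}.\tag{A.12}$$
This proves (a) with $c=c_\varphi c_0/4$.

*Step 6 (part (b)).* Choose disjoint open boxes $J^{(1)},J^{(2)},\dots$ in $J$. Choose $n_i\in\mathbb S$ increasing so quickly that Steps 2–5 apply to $n_i$, its $M_i$ cubes fit in $J^{(i)}$, and $\sum_iM_i^{-1/4}<\infty$. Use all these cubes in a single field. Independently for each $i$, switch on one of the $M_i$ cubes, chosen uniformly at random. By Step 1, every realization of these choices defines a law in $\mathcal P(a)$.

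Steps 3–5 are unaffected by the presence of other cubes. Thus (A.12) holds at stage $i$ conditionally on the choices at all other stages. By the Borel–Cantelli lemma, almost surely $\|\tilde r_{n_i}-r\|_\infty\ge c\psi_{n_i}(14n_i)$ for all large $i$. Fubini's theorem gives a fixed realization of the choices for which this holds almost surely.

*Step 7 (part (c)).* The first assertion follows from the construction and Step 1. If $a\equiv0$, no cube is intermittent. By Lemma 3(i), the conditional density of $Y_0$ given the other responses in a large box is proportional to
$$\prod_{i=0}^k(1+\Phi_{-v_i})=1+\sum_{i=0}^k\Phi_{-v_i}.$$
Every $\Phi_{-v_i}$ integrates to zero in $y_0$. For $i\ge1$, it also integrates to zero against $y_0$, because $\int\chi=\int x\chi(x)\,dx=0$. The conditional mean is therefore (A.8), evaluated at $T_0$. Letting the box grow and using martingale convergence completes the proof. ∎

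*Proof of Corollary 1.* If $a(u)=O(u^{-b})$ for some $b>0$, then $\ell(u_n)\asymp\log n$, and Theorem 1 applies.

Otherwise $\liminf_{u\to\infty}\ell(u)/\log u=0$. Since $\ell$ is nondecreasing, $\ell(14n)/\log n\to0$ along some infinite set $\mathbb S$. Along this set, $\psi_n(14n)/(\log n/\hat n)^\nu\to\infty$. For any sequence of estimators, Theorem 2(b) gives a law under which the normalized error tends to infinity almost surely along a subsequence. This excludes both the almost sure bound and the bound in probability. ∎

## References

Bradley, R. C. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.* 5, 355–373.

Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.* 21, 1921–1926.

Bryc, W. and W. Smoleński (1993). Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.* 119, 629–635.

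Carbon, M., L. T. Tran and B. Wu (1997). Kernel density estimation for random fields. *Statist. Probab. Lett.* 36, 115–125.

Dabo-Niang, S., C. Ternynck and A.-F. Yao (2016). Nonparametric prediction of spatial multivariate data. *J. Nonparametr. Stat.* 28, 428–458.

Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv preprint.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

García Arancibia, R., P. Llop and M. G. Lovatto (2026). A semiparametric autorregresive spatial prediction model. arXiv:2604.26041.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 726–748.

Klartag, B. and O. Ordentlich (2023). The strong data processing inequality under the heat flow. Preprint.

Krebs, J. T. N. (2016). Non-parametric regression for spatially dependent data with wavelets. arXiv:1609.06744.

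Matérn, B. (1960). Spatial variation. *Meddelanden från Statens Skogsforskningsinstitut* 49(5).

Nemirovsky, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Truong, Y. K. and C. J. Stone (1992). Nonparametric function estimation involving time series. *Ann. Statist.* 20, 77–97.

Utev, S. and M. Peligrad (2003). Maximal inequalities and an invariance principle for a class of weakly dependent random variables. *J. Theoret. Probab.* 16, 101–115.

Vandermeulen, R. A., W. M. Tai and B. Aragam (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.
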